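# INCREASING RETURNS AS LEARNING IN DISGUISE: AN EQUIVALENCE THEOREM FOR TWO COMPETING TECHNOLOGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lock-in has two standard explanations: a technology improves as it is used, or its users learn how good it already was. We prove that, for two technologies with bounded returns, finitely many outcomes per adoption and a given discount factor, the second explanation reproduces the first. Every such economy with increasing returns has a constant-returns twin, whose signals may depend on the adoption history. The two economies have the same value at every permanent subsidy, and the same optimal policies at all but countably many subsidies. Correlated priors and switching costs are allowed. For independent technologies without switching costs, the result extends to any finite number of competitors. At generic subsidies, classical bandits with i.i.d. payoffs then approximate the law of the entire adoption path in total variation. The equivalence can fail with three dependent technologies or with two discount factors.

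## 1. INTRODUCTION

This paper asks whether the record of a competition between technologies can show that increasing returns were at work.

Two theories explain why an inferior technology may take a market. In Arthur (1989) and David (1987), adoption improves a technology, so that an early lead feeds on itself. In the bandit theory of Rothschild (1974) nothing improves, but an abandoned technology produces no evidence in its own favour. Cowan (1991) combines the two. So does the paper from which we start, henceforth the *source paper*. It distinguishes two forces behind lock-in, the reduction of uncertainty and increasing returns, and argues that the second strengthens the first.

The distinction matters for policy, since only under increasing returns does promoting a technology make it better. We show that the distinction need leave no trace in adoption behaviour. Throughout, returns are bounded and an adoption has finitely many possible outcomes.

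Our main result, Proposition 1, concerns two technologies and a given discount factor. From any economy with increasing returns we construct one in which adoption merely gives information about a fixed, two-valued unknown. This single twin reproduces optimal behaviour and its value under every permanent subsidy at once. Its signals may depend on the adoption history. The proof uses no allocation index, so it covers the arbitrary joint prior of the source paper. It also covers switching costs, under which no optimal index exists in general (Banks and Sundaram, 1994).

The resemblance between the two mechanisms has been noticed before. Arthur and Lane (1993) obtain self-reinforcement from information alone, and Mortensen (1988) compares training and matching as explanations of job turnover. Pakes and Ericson (1998) and Nagypál (2007) separate such mechanisms within structured models, using data on firms' sizes or shocks. Ching, Erdem and Keane (2013) regard the separation of learning from other sources of dynamics as a key challenge. Rust (1994) shows that unrestricted payoffs can rationalize any decision rule, whereas our twin must have constant returns, a hypothesis that can be refuted. De Oliveira and Lamba ask when some flow of information rationalizes choices in a given decision problem. We know of no earlier general equivalence of the kind proved here.

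The closest technical idea is the replacement of an inspection cost by a cap on the prize, at Weitzman's (1979) reservation value (Kleinberg, Waggoner and Weyl, 2016). That is the simplest case of our construction.

Section 2 sets up the model and Section 3 proves the main result. Section 4 treats independent technologies. Section 5 marks the limits of the equivalence, and Section 6 concludes.

## 2. THE MODEL

In each period a decision-maker adopts one of two technologies, A or B, and sees an outcome from a finite set. A *history* $h$ lists past adoptions and outcomes, and $\varnothing$ is the empty history. An *economy* specifies the probability $p(y\mid h,i)$ of outcome $y$ when $i$ is adopted at $h$, and the expected return $R_i(h)$ of that adoption. The functions $R_i$ are bounded. Outcomes of probability zero are discarded. For a function $\varphi$ of the history, put

$$E_i\varphi(h)=\sum_y p(y\mid h,i)\,\varphi(hiy).$$

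The discount factor is $\delta\in(0,1)$, and all present values are multiplied by $1-\delta$. The value $F_i(h)$ of using $i$ forever from $h$ is the bounded solution of

$$F_i=(1-\delta)R_i+\delta E_iF_i. \tag{1}$$

Let $D=F_A-F_B$, $\alpha=\inf_h D(h)$ and $\beta=\sup_h D(h)$.

**Assumption 1 (increasing returns).** At every history, $E_AD\ge D\ge E_BD$.

In words, adopting a technology does not, on average, weaken its case for becoming the permanent standard. The leading example is the model of the source paper.

**TABLE 1.** *Return to technology $i$ after $n$ adoptions of $i$*

| Outcome | Return | Probability |
|---|---|---|
| high | $H_i(n)$ | $\Pi_i$ |
| low | $L_i(n)$ | $1-\Pi_i$ |

Here $H_i$ and $L_i$ are bounded and non-decreasing, and $(\Pi_A,\Pi_B)$ has any joint prior. If $i$ has been used $n$ times in $h$, then $F_i(h)$ is the posterior mean of

$$(1-\delta)\sum_{k\ge0}\delta^k\,[\Pi_iH_i(n+k)+(1-\Pi_i)L_i(n+k)],$$

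which is non-decreasing in $n$. Hence $E_iF_i\ge F_i$, while $E_jF_i=F_i$ for $j\ne i$. Assumption 1 follows.

The assumption survives a cost $\kappa\ge0$ for each change of technology. Such a cost adds $\kappa$ to $D$ when A was used last, and $-\kappa$ when B was.

### 2.1. PRELIMINARIES

An economy has **constant returns** if $E_jR_i=R_i$ for all $i,j$. Adoption may then bring news, but it never changes a forecast on average. In this case $F_i=R_i$, and Assumption 1 holds with equality.

Our twins will have $R_B=c$ and $R_A=c+\mu$, where $c$ is a constant and

$$\alpha\le\mu\le\beta,\qquad E_A\mu=E_B\mu=\mu. \tag{2}$$

Such an economy is a pure learning problem, by the splitting argument of Aumann and Maschler (1995). If $\alpha=\beta$ there is nothing to learn. Otherwise put $\pi=(\mu-\alpha)/(\beta-\alpha)$. Let A have the fixed merit $c+\theta$, where $\theta=\beta$ with probability $\pi(\varnothing)$ and $\theta=\alpha$ otherwise. In these two states give outcome $y$ the respective probabilities

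$$p(y\mid h,i)\frac{\pi(hiy)}{\pi(h)},\qquad p(y\mid h,i)\frac{1-\pi(hiy)}{1-\pi(h)},$$

with any convention when a denominator vanishes. By (2) these are probability distributions, and Bayes's rule makes $\pi(h)$ the posterior probability of $\theta=\beta$.

In this reading the decision-maker learns about $\theta$ from the outcomes only. Proposition 3 will deal with learning from observed i.i.d. payoffs.

### 2.2. THE CHOICE OF TECHNOLOGIES

Let every adoption of A receive a permanent subsidy $s\in\mathbb R$, which may also be read as a price difference. The optimal value $W_h(s)$ is the unique solution, bounded in $h$, of

$$W_h(s)=\max\{Q^A_h(s),Q^B_h(s)\}, \tag{3}$$

where

$$Q^A(s)=(1-\delta)(R_A+s)+\delta E_AW(s),\qquad Q^B(s)=(1-\delta)R_B+\delta E_BW(s).$$

A policy is optimal if and only if it uses only maximizers of (3) at the histories it reaches with positive probability.

**Lemma.** *(i) $W_h$ is convex and non-decreasing, and $W_h(s)-s$ is non-increasing.*

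*(ii) Under Assumption 1, $W_h(s)=F_A(h)+s$ for $s\ge-\alpha$, and $W_h(s)=F_B(h)$ for $s\le-\beta$. The only maximizer is A if $s>-\alpha$, and B if $s<-\beta$. Moreover,*

$$Q^A(-\beta)\le(1-\delta)(F_A-\beta)+\delta F_B,\qquad Q^B(-\alpha)\le(1-\delta)F_B+\delta(F_A-\alpha). \tag{4}$$

*Proof.* The payoff of a policy is affine in $s$. Its slope is the expected discounted share of A, which lies in $[0,1]$. This gives (i).

Substitute $F_A+s$ for $W$ on the right of (3). By (1) the A-term is $F_A+s$, and the B-term is

$$F_B+\delta(E_BD+s)\le(1-\delta)F_B+\delta(F_A+s).$$

This is at most $F_A+s$ if $s\ge-\alpha$, and strictly less if $s>-\alpha$.

Now substitute $F_B$ instead. The B-term is $F_B$, and the A-term is

$$F_A+(1-\delta)s-\delta E_AD\le(1-\delta)(F_A+s)+\delta F_B.$$

This is at most $F_B$ if $s\le-\beta$, and strictly less if $s<-\beta$. Uniqueness in (3) gives (ii), including (4). □

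## 3. CAN INCREASING RETURNS BE TOLD FROM LEARNING?

**PROPOSITION 1.** *Fix $\delta$, and let an economy with two technologies satisfy Assumption 1. There is a constant-returns economy of the form (2), with the same outcome probabilities $p$, such that:*

*(a) for every $s$, the two economies have the same initial value;*

*(b) for every $s$, each optimal policy of the original economy is optimal in the twin;*

*(c) for all but countably many $s$, the two economies have exactly the same optimal policies.*

*Proof.* We attach an interval of subsidies to each history and truncate the value function outside it. The intervals are chosen so that the truncated functions solve a problem with constant returns.

**STEP 1. Truncated values.** Given an interval $[\ell_h,u_h]\subseteq[-\beta,-\alpha]$, put

$$a_h=W_h(u_h)-u_h,\qquad b_h=W_h(\ell_h),\qquad \mu_h=a_h-b_h,$$

$$U_h(s)=\begin{cases}b_h,&s\le\ell_h,\\ W_h(s),&\ell_h\le s\le u_h,\\ a_h+s,&s\ge u_h.\end{cases}$$

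The Lemma gives

$$U_h(s)=\max\{W_h(s),\,a_h+s,\,b_h\},\quad a_h\ge F_A(h),\quad b_h\ge F_B(h),\quad \ell_h\le-\mu_h\le u_h. \tag{5}$$

In particular $\alpha\le\mu_h\le\beta$. The empty history receives the interval $[-\beta,-\alpha]$, so that $U_\varnothing=W_\varnothing$.

Suppose that $h$ has received its interval, and drop the subscript $h$. Let

$$S^i=\{s\in[\ell,u]:Q^i(s)=W(s)\},\qquad i=A,B.$$

These sets are compact and cover $[\ell,u]$. Once the successors of $h$ have their intervals, define

$$T^A(s)=b+(1-\delta)(\mu+s)+\delta E_A[U(s)-b],\qquad T^B(s)=b+\delta E_B[U(s)-b].$$

Quantities under $E_i$ are always evaluated at the successors.

**STEP 2. The successors after A.** All the histories $hAy$ will receive the *same* interval $[\ell',u']$.

Suppose first that $S^A$ is non-empty. Choose $u'\in[\max S^A,u]$ and $\ell'\in[-\beta,\min S^A]$ with

$$Q^A(u')=a+u',\qquad Q^A(\ell')=(1-\delta)(a+\ell')+\delta b. \tag{6}$$

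Both exist by the intermediate value theorem. Indeed, on $S^A$ we have $Q^A(s)=W(s)\ge\max\{a+s,b\}$. At the other endpoints, $Q^A(u)\le W(u)=a+u$, while (4) and (5) give $Q^A(-\beta)\le(1-\delta)(a-\beta)+\delta b$.

Written out, equations (6) say that

$$(1-\delta)R_A+\delta E_Aa=a,\qquad (1-\delta)R_A+\delta E_Ab=(1-\delta)a+\delta b.$$

Subtracting gives $E_A\mu=\mu$. The second equation also gives

$$T^A(s)=(1-\delta)(R_A+s)+\delta E_AU(s).$$

Hence $T^A=Q^A$ on $[\ell',u']$, an interval which contains $S^A$.

If $S^A$ is empty, take $\ell'=u'=-\mu$. Then $\mu_{hAy}=\mu$ for every $y$, so again $E_A\mu=\mu$.

In both cases $u'\le u$. At each successor, $U(s)-b$ equals $0$ for $s\le\ell'$, and equals that successor's $\mu+s$ for $s\ge u'$. Therefore

$$T^A(s)=\begin{cases}(1-\delta)(a+s)+\delta b,&s\le\ell',\\ Q^A(s),&\ell'<s<u',\\ a+s,&s\ge u'.\end{cases} \tag{7}$$

**STEP 3. The successors after B.** All the histories $hBy$ receive one interval $[\ell'',u'']$. If $S^B$ is non-empty, choose $\ell''\in[\ell,\min S^B]$ and $u''\in[\max S^B,-\alpha]$ with

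$$Q^B(\ell'')=b,\qquad Q^B(u'')=(1-\delta)b+\delta(a+u'').$$

They exist as in Step 2, by $Q^B(\ell)\le b$ and the second inequality in (4). These equations say that

$$(1-\delta)R_B+\delta E_Bb=b,\qquad (1-\delta)R_B+\delta E_Ba=(1-\delta)b+\delta a.$$

Thus $E_B\mu=\mu$, and $T^B=Q^B$ on $[\ell'',u'']\supseteq S^B$.

If $S^B$ is empty, take $\ell''=u''=-\mu$. In both cases $E_B\mu=\mu$, $\ell''\ge\ell$, and

$$T^B(s)=\begin{cases}b,&s\le\ell'',\\ Q^B(s),&\ell''<s<u'',\\ (1-\delta)b+\delta(a+s),&s\ge u''.\end{cases} \tag{8}$$

By induction every history has an interval, and $\mu$ satisfies (2).

**STEP 4. The value of the twin.** We claim that $\max\{T^A,T^B\}=U$ at every history and every $s$.

By (5), each expression in (7) and (8) is at most $U(s)$. If $s\ge u$, then $s\ge u'$, so $T^A(s)=a+s=U(s)$. If $s\le\ell$, then $s\le\ell''$, so $T^B(s)=b=U(s)$. If $s\in[\ell,u]$, then $s$ belongs to some $S^i$, and $T^i(s)=W(s)=U(s)$. This proves the claim.

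Give the twin the returns $\tilde R_A=c+\mu$ and $\tilde R_B=c$, with $c=b_\varnothing$. The function

$$\tilde W_h(s)=c+U_h(s)-b_h$$

is bounded in $h$. Substituting it into the twin's equation (3) produces the two terms $c+T^i_h(s)-b_h$. By the claim it solves that equation, so it is the twin's value. Since $\tilde W_\varnothing=W_\varnothing$, (a) follows. Moreover, $i$ is a maximizer in the twin exactly when $T^i(s)=U(s)$.

**STEP 5. The optimal policies.** For $s\notin[-\beta,-\alpha]$, the Lemma gives both economies the same unique maximizer at every history. So let $s\in[-\beta,-\alpha]$.

Suppose $s\in[\ell_h,u_h]$ and $i$ is a maximizer at $h$ in the original economy. Then $s\in S^i$. By Steps 2 and 3, $i$ is a maximizer in the twin, and $s$ lies in the interval of every successor $hiy$. Induction from $\varnothing$ proves (b).

Conversely, suppose $\ell_h<s<u_h$ and A is a maximizer in the twin, so that $T^A(s)=W(s)$. In the middle case of (7), $Q^A(s)=W(s)$ at once. In the other two cases $W(s)=a+s$, because neither $a+s$ nor $b$ exceeds $W(s)$. The convex non-increasing function $W(t)-t$ then takes the same value at $s$ and at $u>s$. It is therefore constant on $[s,\infty)$, where it equals $F_A$ by the Lemma. Hence

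$$W(s)=F_A+s\le Q^A(s),$$

and A is a maximizer in the original economy.

Likewise, if B is a maximizer in the twin, (8) gives either $Q^B(s)=W(s)$ or $W(s)=b=W(\ell)$. In the latter case $W$ is constant on $(-\infty,s]$, so $W(s)=F_B\le Q^B(s)$.

Now let $s$ differ from the countably many endpoints $\ell_h,u_h$. By induction, at every history reached through maximizers of either economy, $s$ is interior to the interval and the two sets of maximizers coincide. This proves (c). □

To interpret Proposition 1, consider an observer who may rerun the market as often as desired, under any permanent subsidy. The observer sees every adoption and every report of "high" or "low", and is even told the expected present value achieved. Unless the size of individual returns is also seen, these data cannot reject constant returns. The chance of monopoly, the date of the last switch and their responses to the subsidy are all reproduced.

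A simple case shows the mechanism. Let B return zero. Let A have a merit $v$, revealed at first use, and a set-up cost $\kappa>0$. The twin drops the cost and gives A the expected merit $\min\{v,k\}$ after one use, where $E(v-k)^+=\kappa$. A costly start has been exchanged for a lower chance of excellence. Steps 2 and 3 make this exchange at every history and for both technologies.

The direction of Assumption 1 matters. Let A pay 1 at its first use and 0 afterwards, and let B pay $1/2$. For all $|s|<1/2$ the optimal path is $ABBB\ldots$. Under constant returns the payoff of this path is a strict convex combination of the payoffs of the two constant paths, so it can be optimal at one subsidy at most. Decreasing returns can therefore be detected.

## 4. INDEPENDENT TECHNOLOGIES AND THE "CLASSICAL" BANDIT

Consider now finitely many *independent* technologies, with permanent subsidies $s_i$. This means that the outcome probabilities and the bounded return $R(x)$ of each depend only on its own record of outcomes $x$. In particular there are no switching costs.

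Let $F(x)$ be the value of using a technology forever, and let $E$ average over its next outcome. The technology has increasing returns if $EF\ge F$, and constant returns if $ER=R$. Table 1 with independent priors is an example of increasing returns.

For a single technology let

$$V_x(s)=\max\{0,Q_x(s)\},\qquad Q(s)=(1-\delta)(R+s)+\delta EV(s). \tag{9}$$

The function $Q_x$ is continuous and has slope at least $1-\delta$. The Gittins index $G(x)$ is defined by $Q_x(-G(x))=0$. If $x_n$ is the record after $n$ uses, put $m_n=\min_{k\le n}G(x_k)$.

We use two published results.

* A policy is optimal if and only if, almost surely, it always adopts a technology with the largest $G_i+s_i$ (Gittins, 1979).
* The value of such a policy is unchanged if the return on each adoption is replaced by the adopted technology's current $m_n$ (Weber, 1992).

Call *the index rule* the policy which adopts the technology with the largest current $m^i+s_i$, breaking ties in a fixed order. It leaves a technology only when that technology's running minimum has just fallen. All the technologies not chosen therefore have $G=m$. Consequently the index rule is optimal, and every optimal policy agrees with it until a tie occurs.

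**PROPOSITION 2.** *Fix $\delta$. Every technology with increasing returns has a constant-returns twin with the same outcome probabilities, with returns in $[\inf F,\sup F]$, and with the same $m_n$ along every record. In any market of finitely many independent technologies, and at any subsidies, replacing such technologies by their twins changes neither the value nor the adoption path under the index rule.*

*Proof.* Call the technology A, and let B return zero and have a single outcome. Assumption 1 holds, with $D=F$, $W=V$ and $Q^A=Q$. Apply the construction of Proposition 1. Identify a record $x$ with the history in which only A was used, and put $\tilde R(x)=\mu_x$. This technology has constant returns in the stated range.

Put $\tilde V_x=U_x-b_x$ and $\tilde Q_x=T^A_x-b_x$. We check that they solve (9) for $\tilde R$. The second equation is the definition of $T^A$, and Step 4 with (5) gives $\tilde V\ge\max\{0,\tilde Q\}$.

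Suppose $\tilde V_x(s)>0$. Then either $s\ge u_x$, or else $s\in[\ell_x,u_x]$ and $V_x(s)>b_x\ge0$, which implies $s\in S^A$. In both cases $T^A_x(s)=U_x(s)$. Thus $\tilde V=\max\{0,\tilde Q\}$.

It follows that A is a maximizer at $x$ in the original economy exactly when $G(x)+s\ge0$, and in the twin exactly when $\tilde G(x)+s\ge0$. By Step 5, for all but countably many $s$, A is a maximizer at all of $x_0,\dots,x_n$ in one economy if and only if it is so in the other. That is,

$$m_n+s\ge0\iff\tilde m_n+s\ge0$$

on a dense set of $s$. Hence $m_n=\tilde m_n$. The last assertion follows from the two results quoted above. □

Call a technology *classical* if it has one of finitely many unknown types, its payoffs are i.i.d. with finite support given the type, and the decision-maker observes these payoffs and nothing else. This is the textbook bandit arm.

**PROPOSITION 3.** *Fix $\delta$ and finitely many independent technologies with increasing returns. For each of them there is a sequence of classical technologies, with the mean payoff of every type in $[\inf F,\sup F]$, such that the following holds. Whenever the differences $s_i-s_j$, $i\ne j$, avoid a certain countable set, the law of the entire optimal adoption path in the classical market converges in total variation to its law in the original market.*

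*Proof.* By Proposition 2 we may assume that each technology has constant returns. Its returns $\mu_n=R(x_n)$ then form a martingale in the stated interval, which we denote by $[\alpha,\beta]$. We shall repeatedly use the fact that an error $\eta$ in $Q_x$, uniform on $[-\beta,-\alpha]$, causes an error of at most $\eta/(1-\delta)$ in $G(x)$.

**STEP 1. Learning may be stopped at a finite date.** Replace $\mu_n$ by $\mu_{\min(n,N)}$, and put $\Delta_N=\sup_{k\ge N}|\mu_k-\mu_N|$. We have

$$Q_{x_n}(s)=\sup_{\tau\ge1}E\Big[(1-\delta)\sum_{k<\tau}\delta^k(\mu_{n+k}+s)\,\Big|\,x_n\Big],$$

where $\tau$ ranges over stopping times. The replacement therefore changes $Q_{x_n}$ by at most $E[\Delta_N\mid x_n]$. Bounded martingale convergence gives $E\Delta_N\to0$. By Doob's maximal inequality, the largest change in the index, over all $n$, tends to zero in probability.

**STEP 2. The stopped technology is nearly classical.** We use Shamir's (1979) secret-sharing scheme. Fix $N$, take a large prime $q$, and identify the outcomes with elements of the field $\mathbb F_q$.

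A type consists of a record $x_N=(y_1,\dots,y_N)$, drawn from its original law, and of polynomials $P_1,\dots,P_N$ over $\mathbb F_q$. Given the record, these are independent, and $P_k$ is uniform among polynomials of degree less than $k$ with $P_k(0)=y_k$. Put $\theta=R(x_N)$.

At each use, draw an independent uniform point $z\in\mathbb F_q\setminus\{0\}$ and form the code $C=(z,P_1(z),\dots,P_N(z))$. Assign distinct numbers $M(C)\ge q$ to the possible codes. The payoff is $\pm M(C)$, with probabilities $\tfrac12(1\pm\theta/M(C))$. Given the type, payoffs are i.i.d. with mean $\theta$. Each payoff reveals its code.

Suppose the first $n\le N$ points are distinct. The codes then determine $y_1,\dots,y_n$ by interpolation. For $k>n$, the $n$ observed values of $P_k$ are uniform on $\mathbb F_q^n$, whatever $y_k$ is. The posterior of $x_N$ is therefore its original law given $x_n$, reweighted by $n$ factors of the form $1\pm\theta/M(C)$. These factors tend to 1 uniformly as $q\to\infty$. The next point is new with probability $1-n/(q-1)$, independently of the type.

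After $N$ distinct points $\theta$ is known, so from then on the two technologies have the same functions $Q$ and $V$. These functions are bounded on $[-\beta,-\alpha]$ independently of $q$. Backward induction in (9) now shows that, after $n<N$ distinct points, the classical $Q$ converges to the stopped technology's $Q_{x_n}$. The convergence is uniform in $s\in[-\beta,-\alpha]$ and in the observed payoffs.

The first $N$ points are distinct with probability tending to 1. Taking first $N$ and then $q$ large, we obtain classical technologies, coupled with the original one, whose running minima $\hat m_n$ satisfy

$$\sup_n|\hat m_n-m_n|\to0\quad\text{in probability}. \tag{10}$$

**STEP 3. The adoption paths agree.** Use these couplings independently across technologies, and put $m^i_\infty=\lim_n m^i_n$. The variables $m^i_n-m^j_k$, with $i\ne j$ and $n,k\le\infty$, have countably many atoms altogether.

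If no difference $s_j-s_i$ is such an atom, the compact sets $\{m^i_n+s_i:n\le\infty\}$ are almost surely disjoint. They are then a positive distance apart. When all the errors in (10) are less than half that distance, every comparison made by the index rule is strict and has the same result in both markets. The two infinite adoption paths thus coincide with probability tending to 1. □

Proposition 3 has a statistical reading. Take any test based on finitely many independent adoption paths, observed at such subsidies. If it rejects every classical market with probability at most $\gamma$, it rejects the increasing-returns market with probability at most $\gamma$. The approximating payoffs are very noisy, although their means stay in the original range. A test may therefore still gain power from outside restrictions on the noise or on the prior.

## 5. WHEN DO INCREASING RETURNS SHOW?

Say that one economy *reproduces* another at given subsidies if they have optimal policies whose adoption paths have the same law. The definition of constant returns extends verbatim to three technologies.

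Call a constant-returns economy *order-free* if it arises as follows. Bounded merits and one sequence of signals for each technology are drawn from a joint law. The $n$-th use of a technology discloses its $n$-th signal, and expected returns are the posterior mean merits.

**PROPOSITION 4.**

*(a) In Table 1, let $H_B$ and $L_B$ be constant, and suppose that the prior mean of A's return is not constant in $n$. Then no constant-returns economy reproduces this one at all subsidies for two different discount factors.*

*(b) There is an economy with three dependent technologies, each with returns non-decreasing in its own use, that no constant-returns economy reproduces at all subsidies.*

*(c) There is an economy with two technologies and a switching cost, satisfying Assumption 1, that no order-free economy reproduces at all subsidies.*

*Proof.* (a) The expected discounted share $\sigma(s)$ of A under an optimal policy is a subgradient of $W_\varnothing$ at $s$. By the Lemma, for large $t$,

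$$D(\varnothing)=\int_{-t}^{t}\sigma(s)\,ds-t.$$

Adoption laws therefore determine $D(\varnothing)$. Under constant returns this number does not depend on $\delta$.

In the given economy, let $r_n$ be the prior mean of A's return after $n$ uses. Then $D(\varnothing)$ equals a constant plus $\sum_{n\ge1}\delta^n(r_n-r_{n-1})$, which is strictly increasing in $\delta$.

(b) Let $\delta=0.99$. Technology B returns zero and reveals nothing. Technologies A and C have independent merits $\theta_A$ and $\theta_C$, each equal to $\pm8$ with equal probabilities. Their set-up costs, in present-value units, are 2 and 5. The first use of C reveals $\theta_C$. The first use of A reveals both merits.

A technology first used at date $t$ has discounted share at most $\delta^t$. The payoff of any path is therefore at most the share-weighted average of the numbers "merit plus subsidy minus unpaid set-up cost". Equality holds if one technology is used throughout. Put $s_B=0$ and consider three values of $(s_A,s_C)$.

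* At $(14,0)$ these numbers are at least 4 for A and at most 3 for the others. So A is used forever.
* At $(-9,0)$, starting with A yields at most $-2+3/2<0$, and starting with C at most $-5+4<0$. So B is used forever.
* At $(0,-2)$, starting with A yields $-2+4.25\,\delta>0$. Starting with C yields at most $-5+4.5<0$, and B only causes delay. So A comes first. With probability $1/4$ it is followed by C forever, and otherwise C is never used.

Suppose a constant-returns economy reproduces all three. The first case gives $R_A(\varnothing)-R_B(\varnothing)\ge-14$. The third gives $R_C-R_B\ge2$ after one use of A, on a set of outcomes of probability at least $1/4$.

At $(-9,0)$, use A once, then C forever on that set and B forever otherwise. Relative to using B throughout, this gains at least

$$0.01\,(-14-9)+0.99\cdot\tfrac14\cdot2>0,$$

which contradicts the second case.

(c) Let $\delta=1/2$. The two merits are independent, equal to 10 with probability $1/4$ and to 0 otherwise. Each is revealed at first use, and each switch costs 1 in present-value units.

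Let $s=1/2$. After finding merit 10 the decision-maker stays. After finding merit 0 she switches and never returns, since going back would gain at most $1/2$. This is worth $3/2$ if she began with A and $2$ if she began with B. Hence

$$Q^A_\varnothing=\tfrac12\cdot3+\tfrac12\big(\tfrac14\cdot10.5+\tfrac34\cdot1.5\big)=3.375,\qquad Q^B_\varnothing=\tfrac12\cdot2.5+\tfrac12\big(\tfrac14\cdot10+\tfrac34\cdot2\big)=3.25.$$

The path is thus $ABBB\ldots$ with probability $3/4$, and $AAA\ldots$ otherwise. By symmetry, at $s=-1/2$ it is $BAAA\ldots$ with probability $3/4$, and $BBB\ldots$ otherwise.

Suppose an order-free economy reproduces both. The first signals of A that can lead to a switch at $s=1/2$ have probability at least $3/4$. So do the first signals of B that can lead to a switch at $s=-1/2$. Some pair of such signals occurs with positive probability.

Given that pair, B forever is optimal at $s=1/2$, so $R_A-R_B\le-1/2$. But A forever is optimal at $s=-1/2$, so $R_A-R_B\ge1/2$. This is impossible. □

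Part (b) shows that Propositions 1 and 2 cannot be merged into one result for any number of dependent technologies. Part (c) shows that the dependence of signals on the order of adoption cannot be removed from Proposition 1 in general.

## 6. CONCLUSION

The source paper set out to connect path dependence with the theory of bandits. For two technologies, or any finite number of independent ones, with bounded returns and a given discount factor, the connection is an equivalence. Whatever increasing returns do to optimal adoption and to its value under permanent subsidies, learning alone can do as well. The twin has different beliefs about merit, so this neither confirms nor contradicts comparative statics at a fixed prior.

The case for acting within David's "narrow windows" often rests on the premise that a push will improve the favoured technology. In these settings, that premise cannot be established from the occurrence of lock-in, from its speed, or from its response to permanent price differences. It requires other evidence, such as measured returns, restrictions on how information arrives, or a change in the rate of interest.

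## REFERENCES

Arthur, W. B. (1989), "Competing technologies, increasing returns, and lock-in by historical events", *Economic Journal* 99, 116–131.

Arthur, W. B. and D. A. Lane (1993), "Information contagion", *Structural Change and Economic Dynamics* 4, 81–104.

Aumann, R. J. and M. Maschler (1995), *Repeated Games with Incomplete Information*, MIT Press.

Banks, J. S. and R. K. Sundaram (1994), "Switching costs and the Gittins index", *Econometrica* 62, 687–694.

Ching, A. T., T. Erdem and M. P. Keane (2013), "Learning models: an assessment of progress, challenges, and new developments", *Marketing Science* 32, 913–938.

Cowan, R. (1991), "Tortoises and hares: choice among technologies of unknown merit", *Economic Journal* 101, 801–814.

David, P. A. (1987), "Some new standards for the economics of standardization in the information age", in P. Dasgupta and P. Stoneman (eds.), *Economic Policy and Technological Performance*, Cambridge University Press.

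de Oliveira, H. and R. Lamba, "Rationalizing dynamic choices", working paper.

Gittins, J. C. (1979), "Bandit processes and dynamic allocation indices", *Journal of the Royal Statistical Society B* 41, 148–177.

Kleinberg, R., B. Waggoner and E. G. Weyl (2016), "Descending price optimally coordinates search", *Proceedings of the ACM Conference on Economics and Computation*.

Mortensen, D. T. (1988), "Wages, separations, and job tenure: on-the-job specific training or matching?", *Journal of Labor Economics* 6, 445–471.

Nagypál, É. (2007), "Learning by doing vs. learning about match quality: can we tell them apart?", *Review of Economic Studies* 74, 537–566.

Pakes, A. and R. Ericson (1998), "Empirical implications of alternative models of firm dynamics", *Journal of Economic Theory* 79, 1–45.

Rothschild, M. (1974), "A two-armed bandit theory of market pricing", *Journal of Economic Theory* 9, 185–202.

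Rust, J. (1994), "Structural estimation of Markov decision processes", *Handbook of Econometrics*, vol. 4, North-Holland.

Shamir, A. (1979), "How to share a secret", *Communications of the ACM* 22, 612–613.

Weber, R. (1992), "On the Gittins index for multiarmed bandits", *Annals of Applied Probability* 2, 1024–1033.

Weitzman, M. L. (1979), "Optimal search for the best alternative", *Econometrica* 47, 641–654.
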